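# One-Step Q-Superlinear Local Convergence of a Null Space Algorithm with Scalar Step Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan showed that a reduced Hessian method with two null space steps per iteration converges one-step q-superlinearly, provided that it converges and its matrices satisfy a Dennis–Moré condition. We show that such matrices are not needed. Every null space step can be a multiple of the projected gradient, with a step length computed from inner products of consecutive projected gradients. We consider a KKT point with independent constraint gradients, a nonsingular reduced Hessian and Lipschitz second derivatives. From every sufficiently close starting point, in exact arithmetic, our method converges with q-order at least $1+1/(12p+18)$, where $p$ is the number of degrees of freedom. At most $3p+2$ iterations are exceptions to the one-step estimate. For $p\ge2$, no deterministic step length rule can guarantee a q-order above $2^{1/(p-1)}$. The best order for methods of this form is therefore $1+\Theta(1/p)$.

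## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:\Re^n\to\Re$, $c:\Re^n\to\Re^m$ and $0\le m<n$. Write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$. Let $P(x)$ be the orthogonal projector onto the null space of $A(x)^T$. The range space step and the projected gradient are

$$v(x)=-(A(x)^T)^+c(x),\qquad r(x)=P(x)g(x). \tag{1.2}$$

If the columns of $Z_k$ are an orthonormal basis of the null space at $x_k$, the two-sided reduced Hessian method is

$$x_{k+1}=x_k+v(x_k)-Z_k\bar B_k^{-1}Z_k^Tg(x_k). \tag{1.3}$$

The matrix $\bar B_k$, of order $n-m$, approximates the reduced Hessian of the Lagrangian. With good approximations the convergence is two-step q-superlinear (Powell (1978), Nocedal and Overton (1985)). Examples of Byrd (1985) and Yuan (1985) show that the one-step rate can fail.

Yuan (2001) recovered the one-step rate by evaluating $g$ and $A$ at the point (1.3) and taking a second null space step. His Theorem 2.6 assumes that the iterates converge to a KKT point $x^*$ with independent constraint gradients and a positive definite reduced Hessian $\bar W$. It also assumes a Dennis–Moré condition, which the proof uses along both null space steps $Z_k\bar d$:

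$$\|(\bar B_k-\bar W)\bar d\|=o(\|\bar d\|). \tag{1.4}$$

The conclusion is $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

Other routes to this conclusion are known. Gilbert (1989) and Byrd (1990) use an additional constraint evaluation, as in the method of Coleman and Conn (1984). Biegler, Nocedal and Schmid (1995) estimate the coupling between the two subspaces. Nocedal and Overton (1985) and Wagner and Todd (2000) update a one-sided reduced Hessian. Each of these methods maintains a Hessian approximation of order at least $n-m$. Even then an order above one is not automatic. Yuan (1984) showed that the q-order of variable metric methods can be arbitrarily close to one, and Liu, Li and Wen (2026) showed that it can equal one for BFGS with exact line searches.

The simplest choice in (1.3) is $\bar B_k=\alpha_k^{-1}I$. It gives

$$x_{k+1}=x_k+v_k-\alpha_kr(x_k),\qquad v_k\in\{v(x_k),0\}, \tag{1.5}$$

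where we allow the range space step to be skipped. For $m=0$ this is the gradient method.

The classical rate of such methods is linear (Akaike (1959), Luenberger (1972)). Barzilai and Borwein (1988) obtained r-superlinear convergence on two-dimensional quadratics, but the study of Dai and Fletcher (2005) indicates that this behaviour of their method disappears from dimension four on. On a quadratic, the reciprocals of the eigenvalues are step lengths that give finite termination (Lai (1981)). Fletcher (2012) approximates them by Ritz values computed from stored gradients. These ideas concern the effect of a whole sweep of steps. We know of no earlier step length rule with a proof of one-step q-superlinear convergence for non-quadratic problems in arbitrary dimension, even for $m=0$.

Our aim is to give such a rule. At a KKT point as above, with Lipschitz second derivatives, it improves Yuan's theorem in four respects.

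- No Hessian approximation is used, and (1.4) is a consequence instead of a hypothesis.
- Convergence is proved from every nearby point, and $\bar W$ need only be nonsingular.
- The q-order is an explicit number greater than one, and the number of exceptional iterations is bounded.
- Any fixed number $\ell$ of null space steps may be taken per range space step, and the superlinear estimate holds for the individual steps. The pattern of Yuan (2001) is $\ell=2$.

Lipschitz continuity of the second derivatives is the one assumption that we add. The results are local and assume exact arithmetic.

The idea is as follows. A scalar step can make only one eigencomponent of $r$ much smaller. We therefore keep the components at widely separated sizes, and let each step move the largest one to the back of the queue. That component is deliberately not removed completely, because its new size must stay under control. To find it we use two known tools. One is the recovery of spectral moments from inner products of residuals (Golub and Kent (1989)). The other is the Christoffel function, used as a spectral estimator in the manner of Capon (1969).

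Section 2 states the algorithm and proves its convergence. Section 3 gives an example which shows that the dependence of the order on $n-m$ cannot be improved, apart from a constant.

## 2 The Method and Its Convergence

The algorithm has two integer parameters. The first is an upper bound $p$ on the number of distinct eigenvalues of the reduced Hessian, and $p=n-m$ is always valid. The second is the number $\ell\ge1$ of null space steps per range space step. Put

$$\tau=(6/5)^{1/(2p+\ell+2)}>1+\frac1{6(2p+\ell+2)}. \tag{2.1}$$

Given $t\in(0,1)$, define for all integers $k$

$$t_k=t^{\tau^k},\qquad \sigma_k=t_{k-2p-\ell-1}. \tag{2.2}$$

Both sequences decrease, and $t_{k+1}=\sigma_k^{6/5}$. We write $r_k=r(x_k)$, and $\|\cdot\|$ is the Euclidean norm.

We first describe how $\alpha_k$ is obtained from the preceding $p$ steps. Let

$$Q_0=1,\qquad Q_{j+1}(z)=(1-\alpha_{k-p+j}z)Q_j(z)\quad(0\le j<p),\qquad Q=Q_p .$$

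If these step lengths are nonzero, the polynomials $Q_0^2,Q_0Q_1,Q_1^2,\dots,Q_p^2$ have degrees $0,1,\dots,2p$. Hence the conditions

$$L(Q_j^2)=r_{k-p+j}^Tr_{k-p+j},\qquad L(Q_jQ_{j+1})=r_{k-p+j}^Tr_{k-p+j+1} \tag{2.3}$$

define a linear functional $L$ on the polynomials of degree at most $2p$. For polynomials $\phi$ of degree at most $p$, put

$$|\phi|^2=\int_{-1}^1\phi(z)^2dz,\qquad N(\phi)=L(\phi^2)+2\sigma_k^{29/10}|\phi|^2 .$$

Define

$$\psi(z)=\min\{N(\phi)^{1/2}:\ \deg\phi\le p,\ \phi(z)=Q(z)\},\qquad z\in\Re. \tag{2.4}$$

We shall see that $N$ is positive definite. If $M$ is its matrix in the monomial basis and $\beta(z)=(1,z,\dots,z^p)^T$, then $\psi(z)^2=Q(z)^2/\beta(z)^TM^{-1}\beta(z)$. The matrix $M$ is Hankel, so it is specified by $2p+1$ numbers.

Choose any $z_k$ with $\psi(z_k)\ge\frac12\sup\psi$, and set

$$\alpha_k=\frac1{z_k}\Big(1-\frac{t_{k+1}}{\psi(z_k)}\Big). \tag{2.5}$$

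Here $z_k$ estimates the eigenvalue of a dominant component of $r_k$, and $\psi(z_k)$ estimates the size of that component.

**Algorithm 2.1**

*Step 1.* Given $y_0$, set $y_{j+1}=y_j+v(y_j)$ until $\|c(y_j)\|\le\|r(y_j)\|^2$. Call the resulting point $x_{-p}$ and put $t=\|r(x_{-p})\|$. Stop if $t=0$.

*Step 2.* For $k=-p,-p+1,\dots$ set

$$x_{k+1}=x_k+v_k-\alpha_kr_k ,$$

where $v_k=v(x_k)$ if $\ell$ divides $k$, and $v_k=0$ otherwise. Take $\alpha_k=1/\log(1/t)$ for $k<0$, and use (2.5) for $k\ge0$.

Each iteration evaluates $g$ and $A$ once. In Step 2, $c$ is evaluated only at every $\ell$-th iteration. The algorithm remembers one earlier vector, $r_{k-1}$, and $O(p)$ scalars.

**Assumption 2.2** *There is a $\lambda^*$ with $g(x^*)=A(x^*)\lambda^*$ and $c(x^*)=0$, and $A(x^*)$ has full column rank. The second derivatives of $f$ and $c$ are Lipschitz continuous near $x^*$. Put*

$$W^*=\nabla^2f(x^*)-\sum_i\lambda_i^*\nabla^2c_i(x^*),\qquad P^*=P(x^*).$$

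*The restriction $H$ of $P^*W^*$ to the null space of $A(x^*)^T$ is nonsingular and has at most $p$ distinct eigenvalues.*

This assumption holds throughout the section, and $y_0$ is taken sufficiently close to $x^*$. The operator $H$ is symmetric. Let $\mu_1,\dots,\mu_s$ be its distinct eigenvalues and $\Pi_1,\dots,\Pi_s$ the corresponding orthogonal projectors. Put

$$\bar\alpha=2/\min_i|\mu_i|,\qquad e(x)=\|x-x^*\|,\qquad u(x)=P^*W^*(x-x^*).$$

The letter $K$ denotes positive constants that may change from line to line. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. All these constants are independent of $k$ and $y_0$. In the lemmas, $o(1)$ denotes a quantity that tends to zero as $y_0\to x^*$, uniformly in $k$.

**Lemma 2.3** *For $x$ near $x^*$ and $e=e(x)$,*

$$r(x)=u(x)+O(e^2),\qquad e\asymp\|u(x)\|+\|c(x)\|\asymp\|r(x)\|+\|c(x)\|. \tag{2.6}$$

*Let $x_+=x+v-\alpha r(x)$, with $|\alpha|\le\bar\alpha$ and $v\in\{v(x),0\}$. Then $e(x_+)=O(e)$ and*

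$$u(x_+)=(I-\alpha H)u(x)+O(\|c(x)\|+e^2). \tag{2.7}$$

*Moreover, $c(x_+)=O(e^2)$ if $v=v(x)$, and $c(x_+)=c(x)+O(e^2)$ if $v=0$.*

**Proof** We have $r(x)=P(x)(g(x)-A(x)\lambda^*)$. The first factor is $P^*+O(e)$ and the second is $W^*(x-x^*)+O(e^2)$. This proves the first relation in (2.6). The linear map $d\mapsto(P^*W^*d,\,A(x^*)^Td)$ is injective because $H$ is nonsingular. Together with $c(x)=A(x^*)^T(x-x^*)+O(e^2)$, this proves the others.

Next, $v=O(\|c(x)\|)$, so $x_+-x=O(e)$ and

$$x_+-x=-\alpha u(x)+O(\|c(x)\|+e^2).$$

Multiplication by $P^*W^*$ gives (2.7). The last assertions follow from Taylor's theorem, since $A(x)^Tr(x)=0$ and $A(x)^Tv(x)=-c(x)$. **QED**

**Lemma 2.4** *The points of Step 1 satisfy $e(y_j)=O(e(y_0))$. All but at most two of its iterations satisfy $e(y_{j+1})\le Ke(y_j)^{3/2}$. If Step 1 does not end, then $y_j\to x^*$.*

**Proof** Continue the recursion of Step 1 indefinitely and put $\gamma_j=\|c(y_j)\|$. Then $\|y_{j+1}-y_j\|\le K\gamma_j$ and $\gamma_{j+1}\le K\gamma_j^2$. Hence $y_j$ converges to a feasible point $y$, with $\|y_j-y\|\le K\gamma_j$ and $e(y_j)=O(e(y_0))$. Put $\epsilon=e(y)$.

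If $\epsilon\le\gamma_j^{3/2}$, then

$$e(y_{j+1})\le\epsilon+K\gamma_j^2\le Ke(y_j)^{3/2}.$$

Otherwise $\gamma_{j+2}\le K\gamma_j^4\le K\epsilon^{8/3}$. By (2.6) we have $\|r(y)\|\ge\epsilon/K$. Since $r$ is Lipschitz continuous, also $\|r(y_{j+2})\|\ge\epsilon/K$. Thus $\gamma_{j+2}\le\|r(y_{j+2})\|^2$, and Step 1 ends at $y_{j+2}$ at the latest.

If Step 1 never ends, the first case holds for all $j$, so $\epsilon=0$. **QED**

If the algorithm stops with $t=0$, it stops at $x^*$, by (2.6). From now on we suppose that Step 2 is entered. Lemma 2.4 gives $t=o(1)$. We also have $\sigma_k\le t^{5/6}$ for $k\ge0$, and $t_{j+1}/t_j=o(1)$ for $j\ge-p$. Write

$$e_k=e(x_k),\qquad u_k=u(x_k),\qquad a_{i,k}=\|\Pi_iu_k\|,\qquad b_k=\max_ia_{i,k}.$$

We shall prove by induction that, for every $k\ge0$,

$$
\begin{aligned}
&e_j\le t_{j-p-1}\quad(-p\le j\le k),\\
&1/\log(1/t)\le|\alpha_j|\le\bar\alpha\quad(-p\le j<k),\\
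&b_k\ge t_k/(2\sqrt p).
\end{aligned}\tag{2.8}
$$

These conditions contain no unspecified constants, so the constants in the next lemma do not grow during the induction.

**Lemma 2.5** *Suppose that (2.8) holds for some $k\ge0$. Then $\alpha_k$ is well defined, and $c(x_k)$ and $c(x_{k+1})$ are $O(\sigma_k^2)$. There is an index $i_k$ such that $\alpha_k=(1+o(1))/\mu_{i_k}$ and*

$$a_{i_k,k}\ge b_k/3,\qquad t_{k+1}/2\le a_{i_k,k+1}\le3t_{k+1}. \tag{2.9}$$

*Furthermore,*

$$a_{i,k+1}\le Ka_{i,k}+t_{k+1}\ \ \text{for all } i,\qquad a_{i,k+1}\ge a_{i,k}/K-K\sigma_k^2\ \ \text{for } i\ne i_k. \tag{2.10}$$

**Proof** Write $\sigma=\sigma_k$. By (2.8), $e_j\le\sigma$ for every iterate of Step 2 with $k-p-\ell\le j\le k$.

Let $k-p\le j\le k$. Either one of the $\ell$ iterations before $x_j$ contains a range space step, or $x_j$ is fewer than $\ell$ iterations away from $x_{-p}$. In the second case $k<\ell$, so $\|c(x_{-p})\|\le t^2\le\sigma^2$. In both cases Lemma 2.3 gives $c(x_j)=O(\sigma^2)$.

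Put $U=u_{k-p}$ and $w_i=\|\Pi_iU\|=O(\sigma)$. By (2.6) and (2.7), both $u_{k-p+j}$ and $r_{k-p+j}$ equal $Q_j(H)U+O(\sigma^2)$ for $0\le j\le p$. In particular,

$$a_{i,k}=w_i|Q(\mu_i)|+O(\sigma^2). \tag{2.11}$$

Also, $L(\phi)=\sum_iw_i^2\phi(\mu_i)+O(\sigma^3)$ for each of the $2p+1$ polynomials $\phi$ in (2.3).

The coefficient matrix of these polynomials is triangular. Its entries are bounded, and its diagonal entries have modulus at least $(\log(1/t))^{-2p}$. The norm of its inverse is therefore $O((\log(1/\sigma))^K)$. Since $\sigma^{1/10}(\log(1/\sigma))^K=o(1)$, we obtain, whenever $\deg\phi\le p$,

$$\sigma^{29/10}|\phi|^2\le N(\phi)-\sum_iw_i^2\phi(\mu_i)^2\le3\sigma^{29/10}|\phi|^2. \tag{2.12}$$

Thus $N$ is positive definite and $\psi$ is continuous. By (2.11) and (2.12),

$$\psi(\mu_i)\ge w_i|Q(\mu_i)|\ge a_{i,k}-K\sigma^2. \tag{2.13}$$

We now bound $\psi$ away from the eigenvalues. Let $\pi(\zeta)=\prod_{i=1}^s(\zeta-\mu_i)$ and $R=1+2\max_i|\mu_i|$, and let $z$ be different from all the $\mu_i$. In (2.4) take

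$$\phi(\zeta)=Q(z)\frac{\pi(\zeta)}{\pi(z)}\ \ \text{if } |z|\le R,\qquad \phi(\zeta)=Q(z)\frac{\zeta^{p-s}\pi(\zeta)}{z^{p-s}\pi(z)}\ \ \text{if } |z|>R .$$

These polynomials vanish at every $\mu_i$. We have $|Q(z)|\le K(1+|z|)^p$, and $|\pi(z)|\ge\min_i|z-\mu_i|/K$ for $|z|\le R$. Hence (2.12) gives

$$\psi(z)\le\frac{K\sigma^{29/20}}{\min\{1,\ \min_i|z-\mu_i|\}}. \tag{2.14}$$

In particular $\psi$ is bounded, so $z_k$ exists.

By (2.8), $b_k\ge\sigma^{6/5}/K$. Therefore (2.13) implies

$$\psi(z_k)\ge\tfrac25b_k\ge\sigma^{6/5}/K. \tag{2.15}$$

Comparing (2.14) with (2.15), we find an index $i_k$ with

$$|z_k-\mu_{i_k}|\le K\sigma^{1/4}. \tag{2.16}$$

Abbreviate $\mu=\mu_{i_k}$, $w=w_{i_k}$ and $a=a_{i_k,k}$. Let $\pi_0(\zeta)=\pi(\zeta)/(\zeta-\mu)$, and use $\phi=Q(z_k)\pi_0/\pi_0(z_k)$ in (2.4). This polynomial vanishes at the other eigenvalues. It satisfies $|\phi|=O(1)$ and $\phi(\mu)=Q(\mu)+O(\sigma^{1/4})$. By (2.11) and (2.12),

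$$\psi(z_k)\le w|\phi(\mu)|+K\sigma^{29/20}\le a+K\sigma^{5/4}.$$

Since $\sigma^{5/4}=o(1)\,b_k$, this and (2.15) yield

$$a\ge b_k/3,\qquad \tfrac25a\le\psi(z_k)\le\tfrac54a. \tag{2.17}$$

Put $\theta=t_{k+1}/\psi(z_k)$. Then $\theta\le Kt_{k+1}/t_k=o(1)$. By (2.5) and (2.16),

$$\alpha_k=(1+o(1))/\mu,\qquad 1-\alpha_k\mu=\theta+O(\sigma^{1/4}).$$

Lemma 2.3 now applies to iteration $k$. It gives $c(x_{k+1})=O(\sigma^2)$ and

$$a_{i,k+1}=|1-\alpha_k\mu_i|\,a_{i,k}+O(\sigma^2)\quad\text{for all } i. \tag{2.18}$$

For $i=i_k$, since $a=O(\sigma)$, the right hand side is $t_{k+1}a/\psi(z_k)+O(\sigma^{5/4})$. As $t_{k+1}=\sigma^{6/5}$, (2.17) proves (2.9).

For $i\ne i_k$, the factor in (2.18) is $|1-\mu_i/\mu|+o(1)$, which is bounded and bounded away from zero. This proves (2.10). **QED**

We say that iteration $k$ *selects* the index $i_k$.

**Lemma 2.6** *Condition (2.8) holds for every $k\ge0$, and*

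$$b_k\le Kt_{k-p},\qquad e_k\asymp b_k. \tag{2.19}$$

*If $i_j=i_{j'}$ and $0\le j<j'\le q\le j+p+1$, then*

$$b_q\le Kt_{j+1}. \tag{2.20}$$

**Proof** At $x_{-p}$ we have $e_{-p}=O(t)$, $\|c(x_{-p})\|\le t^2$ and $\|u_{-p}\|=t+O(t^2)$. The first $p$ step lengths are $o(1)$. Hence Lemma 2.3 gives $e_j=O(t)$ and $c(x_j)=O(t^2)$ for $-p\le j\le0$, and $\|u_0\|\ge t/2$. Since $Kt\le t_{-1}$ and $\|u_0\|\le\sqrt p\,b_0$, condition (2.8) holds for $k=0$. Also $b_0\le Kt$.

Suppose that (2.8) holds for $0,\dots,k$, so that Lemma 2.5 applies to these iterations. We first prove (2.20) for $j'\le k$ and $q\le k+1$. By (2.9) and at most $p$ applications of (2.10), we have $a_{i_j,j'}\le Kt_{j+1}$. Iteration $j'$ selects the same index, so $b_{j'}\le3a_{i_j,j'}\le Kt_{j+1}$. At most $p$ further applications of (2.10) give (2.20).

If $k<p$, then (2.10) gives $b_{k+1}\le Kt\le Kt_{k+1-p}$. If $k\ge p$, two of the $p+1$ iterations $k-p,\dots,k$ select the same index. Then (2.20) again gives $b_{k+1}\le Kt_{k+1-p}$. In both cases, by (2.6),

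$$e_{k+1}\le K(b_{k+1}+\sigma_k^2)\le Kt_{k+1-p}\le t_{k-p}.$$

Lemma 2.5 supplies the required bounds on $\alpha_k$ and the inequality $b_{k+1}\ge t_{k+1}/2$. This completes the induction.

Finally, $\|c(x_k)\|=O(\sigma_k^2)=O(b_k)$, so (2.6) gives $e_k\asymp b_k$. **QED**

A one-step estimate also needs a lower bound on the error. Let $J_k=\{i_0,\dots,i_{k-1}\}$, and let $\nu_k\le\min\{k,p\}$ be the number of its elements. Call iteration $k\ge0$ *new* if $i_k\notin J_k$. At most $p$ iterations are new.

**Lemma 2.7** *If iteration $k\ge0$ is not new, then $e_k\asymp t_{k-\nu_k+1}$.*

**Proof** The $\nu_k+1$ iterations $k-\nu_k,\dots,k$ all select indices in $J_k$. Two of them select the same index, so (2.20) gives $b_k\le Kt_{k-\nu_k+1}$.

For the lower bound, suppose that $0\le j<q\le j+p+2$ and that $i_j$ is not selected at iterations $j+1,\dots,q-1$. By (2.9) and (2.10),

$$b_q\ge a_{i_j,q}\ge t_{j+1}/K-K\sigma_j^2 .$$

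Since $\sigma_j^2=o(1)\,t_{j+1}$, it follows that

$$b_q\ge t_{j+1}/K. \tag{2.21}$$

For $q=j+p+2$ this contradicts the bound $b_q\le Kt_{j+2}$ in (2.19). Therefore every selected index is selected again within $p+1$ iterations.

For each index in $J_k$, consider the last iteration before $k$ that selects it. These $\nu_k$ iterations are distinct, so the earliest of them, say $j$, satisfies $j\le k-\nu_k$. By the preceding paragraph, $k\le j+p+1$. Hence (2.21) applies with $q=k$, and

$$b_k\ge t_{j+1}/K\ge t_{k-\nu_k+1}/K.$$

The lemma follows from (2.19). **QED**

We can now prove the main result.

**Theorem 2.8** *Let Assumption 2.2 hold, let $\ell\ge1$, and define $\tau$ by (2.1). There are $\delta>0$ and $K>0$ with the following properties. For every $y_0$ with $\|y_0-x^*\|<\delta$, Algorithm 2.1 is well defined, and it either stops at $x^*$ or converges to $x^*$. Every iteration $x\mapsto x_+$ satisfies $\|x_+-x^*\|\le K\|x-x^*\|$. All but at most $3p+2$ iterations satisfy*

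$$\|x_+-x^*\|\le K\|x-x^*\|^{\tau}. \tag{2.22}$$

*In particular, the convergence is one-step q-superlinear, with q-order at least $\tau$.*

**Proof** Lemmas 2.4–2.6 show that the algorithm is well defined and converges. The linear bound is part of Lemma 2.3. Since $\tau<3/2$, Step 1 contributes at most two exceptions to (2.22). The iterations with $k<0$ contribute at most $p$.

Let $k\ge0$, and suppose that neither iteration $k$ nor iteration $k+1$ is new. Then $\nu_{k+1}=\nu_k$, and Lemma 2.7 gives

$$e_{k+1}\asymp t_{k-\nu_k+2}=t_{k-\nu_k+1}^{\,\tau}\asymp e_k^{\tau}.$$

This excludes at most $2p$ values of $k$. **QED**

For $\ell=1$ and $p=n-m$ we have $\tau>1+1/(12p+18)$. For $\ell=2$, a cycle of one range space step and two null space steps has q-order at least $\tau^2$. For $\ell=p$, the order per step still exceeds $1+1/(18p+12)$, although $c$ is evaluated only once in $p$ iterations.

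If $H$ is positive definite, all the step lengths are positive. Also, by (2.7) and Theorem 2.8,

$$\frac{\|(\alpha_k^{-1}I-H)u_k\|}{\|u_k\|}=\frac{O(e_{k+1}+\sigma_k^2)}{\|u_k\|}\to0 .$$

Since $r_k=u_k+O(e_k^2)$, the scalar matrices $\alpha_k^{-1}I$ satisfy the Dennis–Moré condition along the steps.

## 3 An Example

Let $p=n-m\ge2$, and let the constraints require the last $m$ coordinates of $x$ to vanish. We start at a feasible point and identify the feasible set with $\Re^p$. The range space steps are then zero, and (1.5) becomes

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k). \tag{3.1}$$

In this section $x_0$ is the starting point of (3.1), and superscripts denote coordinates.

First take

$$f_0(x)=\tfrac12x^TDx,\qquad D=\operatorname{diag}(1,2,\dots,p),$$

and a small starting point with equal coordinates. Table 1 shows the behaviour of Algorithm 2.1 for $p=3$, after its $p$ preliminary iterations. The entries follow from Lemma 2.5 and hold up to constant factors. Rows are numbered in the order of first selection.

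| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| first component | $t_0$ | $t_1$ | $t_1$ | $t_1$ | $t_4$ | $t_4$ | $t_4$ |
| second component | $t_0$ | $t_0$ | $t_2$ | $t_2$ | $t_2$ | $t_5$ | $t_5$ |
| third component | $t_0$ | $t_0$ | $t_0$ | $t_3$ | $t_3$ | $t_3$ | $t_6$ |
| error | $t_0$ | $t_0$ | $t_0$ | $t_1$ | $t_2$ | $t_3$ | $t_4$ |

Table 1. Sizes of the eigencomponents and of the error.

The initial delay cannot be avoided. For any real $\alpha$, at most one $i\in\{1,\dots,p\}$ has $|1-\alpha i|<1/(2p)$, because $i-j=i(1-\alpha j)-j(1-\alpha i)$. Hence every choice of step lengths in (3.1) gives

$$\|x_k\|\ge(2p)^{-k}p^{-1/2}\|x_0\|\qquad(k\le p-1).$$

A method with the two uniform bounds of Theorem 2.8 must therefore allow at least $p-1$ exceptions.

We now perturb $f_0$ to limit the order.

**Theorem 3.1** *Let $p\ge2$ and $0<\|x_0\|\le1$. Consider any deterministic rule that computes $\alpha_k\in\Re$ from $x_0,\dots,x_k$ and the values, gradients and Hessians of $f$ at these points. There is a function $f$ with $\nabla f(0)=0$, $\nabla^2f(0)=D$ and a 1-Lipschitz Hessian for which no iterate of (3.1) is zero. For this function, if $x_k\to0$ and $\|x_{k+1}\|=O(\|x_k\|^\gamma)$, then*

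$$\gamma\le2^{1/(p-1)}\le1+\frac1{p-1}.$$

**Proof** Fix a smooth function $\chi$ that equals one near the origin and has its support in $\|x\|<1/2$. We construct $f=f_0+\sum_k\varphi_k$ together with the iterates, where

$$\varphi_k(x)=\chi\big((x-x_k)/\rho_k\big)\,w_k^T(x-x_k),\qquad 0<\rho_k\le\|x_k\|.$$

Then $\nabla\varphi_k(x_k)=w_k$, and the support of $\varphi_k$ lies in $\frac12\|x_k\|\le\|x\|\le\frac32\|x_k\|$. The third derivative of $\varphi_k$ has norm at most $K_\chi\|w_k\|/\rho_k^2$, where $K_\chi$ depends only on $\chi$. Put $\epsilon=1/(4\sqrt p\,K_\chi)$.

Suppose that nonzero points $x_0,\dots,x_k$ and the functions $\varphi_0,\dots,\varphi_{k-1}$ have been constructed. Call $k$ a *record* if $\|x_k\|\le\|x_j\|/4$ for all $j<k$. Let $i_k$ now denote the position of a coordinate of $x_k$ of largest modulus. There are three cases.

1. If $k$ is a record, all earlier $\varphi_j$ vanish near $x_k$. Take $\rho_k=\|x_k\|$, and choose $w_k$ so that for every $i$
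$$\epsilon\|x_k\|^2\le|w_k^{(i)}|\le2\epsilon\|x_k\|^2,\qquad (i_k-i)\,x_k^{(i)}w_k^{(i)}\le0. \tag{3.2}$$
These conditions admit an open set of vectors. As $p\ge2$, we can also arrange that $Dx_k+w_k$ is not a multiple of $x_k$.

2. If $k$ is not a record and $x_k$ differs from all earlier iterates, take $\rho_k$ so small that the support of $\varphi_k$ contains none of them. Choose $w_k$ so small that the third derivative of $\varphi_k$ has norm at most $2^{-k-2}$. We can again arrange that the gradient of $f_0+\sum_{j\le k}\varphi_j$ at $x_k$ is not a multiple of $x_k$.

3. If $x_k$ repeats an earlier iterate, take $\varphi_k=0$.

Apply the rule to the current partial sum to obtain $x_{k+1}$. In each case the gradient at $x_k$ is not a multiple of $x_k$, so $x_{k+1}\ne0$.

The functions of Case 1 have disjoint supports and third derivatives of norm at most $1/2$. Their $C^2$ norms are $O(\|x_k\|)$, and these norms are summable. The functions of Case 2 vanish near the origin, and the bounds on their third derivatives have sum at most $1/2$. The series therefore converges in $C^2$ on bounded sets. Its sum $f$ has a 1-Lipschitz Hessian, with $\nabla f(0)=0$ and $\nabla^2f(0)=D$. Each $\varphi_k$ vanishes near all earlier iterates, so the rule generates the same sequence when it is applied to $f$.

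Suppose now that $x_k\to0$ and $\|x_{k+1}\|=O(\|x_k\|^\gamma)$ with $\gamma>1$. Then every large $k$ is a record, and

$$x_{k+1}^{(i)}=(1-\alpha_ki)\,x_k^{(i)}-\alpha_kw_k^{(i)}. \tag{3.3}$$

Take $i=i_k$ and divide by $x_k^{(i_k)}$, whose modulus is at least $\|x_k\|/\sqrt p$. This gives $1-\alpha_k(i_k+O(\|x_k\|))\to0$, so $\alpha_ki_k\to1$.

For large $k$ we therefore have $\alpha_k\ge1/(2p)$. For $i\ne i_k$, the number $1-\alpha_ki$ has the sign of $i_k-i$ and modulus at least $1/(2p)$. By (3.2), the two terms in (3.3) do not cancel. Hence

$$|x_{k+1}^{(i)}|\ge\frac{|x_k^{(i)}|+\epsilon\|x_k\|^2}{2p}\qquad(i\ne i_k).$$

Choose $i$ different from $i_k,\dots,i_{k+p-2}$, and apply this inequality $p-1$ times. We obtain

$$\|x_{k+p-1}\|\ge\epsilon(2p)^{1-p}\|x_k\|^2 .$$

On the other hand, $\|x_{k+p-1}\|=O(\|x_k\|^{\gamma^{p-1}})$. Thus $\gamma^{p-1}\le2$. **QED**

All the problems of Theorem 3.1 have the same $H$ and the same constants in Lemma 2.3, so Theorem 2.8 applies to them with one radius $\delta$. The two theorems together show that the best q-order which a deterministic method of the form (1.5) can guarantee is $1+\Theta(1/(n-m))$. Access to exact Hessians at the iterates does not change this.

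One-step q-superlinear convergence of a null space method thus requires neither a reduced Hessian approximation nor a second null space step. We do not claim that Algorithm 2.1 is efficient as it stands. Its radius of convergence depends on $p$ and on the gaps between the eigenvalues, and may be very small. The recovery of moments in (2.3) is also sensitive to rounding errors. A numerically stable version, a globalization, and the exact constant in the optimal order remain to be found.
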